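# The Factorised Boomerang Sampler from a Cold Start: When Mixing Is Polylogarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the Factorised Boomerang Sampler takes to converge in dimension $d$ without a warm start. Let $e^{-U}$ be the density of the target relative to a diagonal Gaussian reference measure. We assume either that $U$ is convex with bounded Hessian, or that $U$ is semiconvex with bounded partial derivatives and the target satisfies a log-Sobolev inequality. From a translate of the reference measure, the sampler then converges in relative entropy within time $\lambda+R^2/\lambda$, up to polylogarithmic factors. Here $\lambda$ is the refreshment rate. The number $R\ge1$ is a coordinatewise bound on the translation, the centring error, any subsampling noise and, in the second case, the gradient. The dependence on $\lambda$ and $R$ is optimal up to logarithms. For unbounded gradients, convexity of $U$ is a sharp threshold in the worst case. For every $\delta>0$ we construct sparse targets with $-\delta I\preceq\nabla^2U\preceq0$ and polylogarithmic $R$ on which the sampler needs time $d^{c}$, for some $c>0$ and every fixed $\lambda$. The unit-speed Zig-Zag Sampler also needs time $d^c$ on these targets, whereas a slightly wider reference measure restores polylogarithmic mixing. The upper bounds are proved by optimal transport in space and time jointly.

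## 1 Introduction

Factorised piecewise deterministic samplers move all coordinates simultaneously, while each event requires only one partial derivative or an unbiased estimate of it. For a sparse model, one unit of time therefore costs about as much as one gradient. The value of these methods depends on how many units of time they need.

Bierkens, Grazzi, Kamatani and Roberts (2020) introduced the Factorised Boomerang Sampler (FBS). It replaces the straight lines of the Zig-Zag Sampler (ZZ; Bierkens et al., 2019) by ellipses determined by a Gaussian reference measure. They argued heuristically that it suits sparse, high-dimensional problems. They left open how the performance of Boomerang samplers depends on the reference covariance, the centring and the refreshment rate.

Most quantitative theory for such processes concerns $L^2$ convergence (Andrieu et al., 2021; Lu & Wang, 2022; Dobson & Bierkens, 2023). A cold start typically has $\chi^2$ divergence $e^{\Theta(d)}$, so even a dimension-free $L^2$ rate gives a mixing bound of order $d$; see Lu & Luo (2026a). Relative entropy is a natural alternative, and Lu (2026) obtained sharp entropy decay for underdamped Langevin dynamics. For samplers driven by reflections, however, Monmarché & Wang (2026) found an obstruction to exponential entropy decay. Lu & Luo (2026b, 2026c) give entropy and Rényi bounds for such samplers, and show that the mixing time of ZZ cannot in general be logarithmic in the initial divergence. We know of no published cold-start bound for FBS or ZZ that is polylogarithmic in $d$ on a general class of interacting targets.

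This paper makes three contributions.

1. We prove polylogarithmic mixing of FBS on $\mathbb R^d$, with or without subsampling, when the start and the centring are coordinatewise within polylogarithmic distance of the target mean. The result covers smooth convex potentials and a class of non-log-concave targets. It needs neither sparsity nor weak interactions.
2. For these classes we determine the worst-case dependence on centring and refreshment, up to logarithms.
3. We show that a reference measure which is too narrow by an arbitrarily small factor can make the mixing time polynomial in $d$. The same example separates FBS with a wide reference from ZZ.

The proof builds on several earlier ideas. Pairing the velocity with an optimal transport displacement is due to Lu (2026). We transport in space and time together. This combines the space-time approach to hypocoercivity (Albritton et al., 2024; Cao et al., 2023) with Serre's (2018) use of Brenier maps for positive tensors and Cordero-Erausquin's (2002) transport proof of the log-Sobolev inequality. The ingredients specific to FBS are its conserved amplitudes and a correction for coordinates with large gradient.

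### Notation

We write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance and $W_2$ for the quadratic Wasserstein distance. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ the nuclear norm. The restriction of a vector $x$ to an index set $S$ is $x_S$.

## 2 The Factorised Boomerang Sampler

The reference measure has mean $x_\star$ and diagonal covariance $\Sigma$. We work in the coordinates $\Sigma^{-1/2}(x-x_\star)$, in which it is standard. The target and its extension to velocities are
$$\Pi(\mathrm dx)\propto e^{-E(x)}\mathrm dx,\qquad E(x)=U(x)+\tfrac12|x|^2,\qquad \mu=\Pi\otimes\mathcal N(0,I).$$
Throughout, $U$ is $C^2$ and $m$ denotes the mean of $\Pi$. Thus $m$ is the centring error.

Between events the process follows $\dot x=v$, $\dot v=-x$. Each $v_i$ changes sign at rate
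$$\lambda_i(x,v)=(v_i\partial_iU(x))_++|v_i|\,e_i(x),$$
and is redrawn from $\mathcal N(0,1)$ at rate $\lambda>0$.

Without subsampling, $e_i=0$. If $\partial_iU$ is replaced by an unbiased estimator $G_i$, the effective rate $\mathbb E(v_iG_i)_+$ has the above form with
$$0\le e_i=\tfrac12\big(\mathbb E|G_i|-|\partial_iU|\big)\le\tfrac12\mathbb E|G_i-\partial_iU|.$$

We start from $\nu_0=\mathcal N(z,I)\otimes\mathcal N(0,I)$, so that $z=0$ gives the reference measure. The law at time $t$ is $\nu_t$, and its position marginal is $\rho_t$.

The *amplitude* $r_i=(x_i^2+v_i^2)^{1/2}$ changes only when $v_i$ is refreshed. This gives a bound that does not involve $U$.

**Lemma 2.1 (Amplitudes).** *For all $t,s\ge0$ we have $\mathbb E\,r_i(t)^2\le z_i^2+2+\lambda t$ and*
$$\mathbb P\Big(\sup_{[0,t]}r_i^2>2z_i^2+2\lambda t+4s\Big)\le2e^{-s}.$$

*Proof.* The supremum is at most $r_i(0)^2$ plus the sum of the squares of the newly drawn velocities. This gives the mean. It also gives $\mathbb E\exp(\sup r_i^2/4)\le2\exp(z_i^2/2+(\sqrt2-1)\lambda t)$, and Markov's inequality applies. ∎

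In particular the process does not explode and has moments of all orders.

## 3 Scaling for large dimension

### 3.1 Mixing from a cold start

Fix $M,R\ge1$. We consider two settings.

**(A)** $aI\preceq\nabla^2U\preceq MI$ for some $a\in[0,1]$, and $|m|_\infty\le R$.

**(B)** $\nabla^2U\succeq-MI$ and $|\nabla U|_\infty\le R$, and for some $\alpha>0$ the target satisfies the log-Sobolev inequality
$$\mathrm{KL}(\rho\,\|\,\Pi)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{\mathrm d\rho}{\mathrm d\Pi}\Big|^2\mathrm d\rho.$$

In the original coordinates, convexity of $U$ means $\nabla^2E\succeq\Sigma^{-1}$: the reference measure is at least as wide as the target. This can be arranged for every strongly log-concave target. Setting (B) allows targets that are not log-concave.

**Theorem 3.1.** *Assume (A) or (B), and suppose that $|z|_\infty\le R$ and $0\le e_i\le R$ for all $i$. For $\varepsilon\in(0,\frac12]$ put $\ell=\log\big(dR(\lambda+\lambda^{-1})/\varepsilon\big)$. Then*
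$$\mathrm{KL}(\nu_t\,\|\,\mu)\le\varepsilon\qquad\text{for all }\ t\ge C\,\ell^{\,p}\Big(\lambda+\frac{R^2}{\lambda}\Big),$$
*where one may take*

- *$p=7$ and $C=C(M)$ under (A);*
- *$p=3$ and $C=C(M,a)$ under (A) with $a>0$;*
- *$p=2$ and $C=C(M,\alpha)$ under (B).*

The initial relative entropy can be of order $dR^2$. The theorem says that the mixing time depends polynomially only on the error in the worst single coordinate. The number of badly initialised coordinates enters through a logarithm.

The proof is in Appendices A–C. It shows that the entropy halves in a time which grows with the largest amplitude. By Lemma 2.1, squared amplitudes grow at most at a rate of order $\lambda$. Under (A) or (B), this is slow enough for the entropy to be halved the required number of times.

### 3.2 Computational cost

The amplitudes also provide bounds for exact simulation by Poisson thinning.

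**Corollary 3.2.** *In Theorem 3.1, suppose that any estimators used satisfy $|G_i-\partial_iU|\le R$ almost surely. Under (A), suppose also that $|\partial_i\partial_jU|\le M_{ij}$ for a known matrix with $\|(M_{ij})\|\le M$. Then FBS can be simulated exactly up to time $t\ge1$ with an expected number of at most $C(M)\,dt(R^2+\lambda t)$ evaluations of partial derivatives or their estimators. For fixed $M,\alpha,R,\lambda$, relative entropy $\varepsilon$ is therefore reached with $d\,\mathrm{polylog}(d/\varepsilon)$ expected evaluations.*

*Proof.* Under (A) use the bound $\bar\lambda_i=r_i\big(R+|\partial_iU(0)|+\sum_jM_{ij}r_j\big)$, and under (B) use $\bar\lambda_i=2Rr_i$. Both are constant between refreshments.

Integration by parts gives $\int\nabla U\,\mathrm d\Pi=-m$. Under (A) the covariance of $\Pi$ is at most $I$, so
$$|\nabla U(0)|\le|m|+M(|m|+\sqrt d)\le3MR\sqrt d.\tag{1}$$
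In both cases $\sum_i\bar\lambda_i\le C(dR^2+\sum_ir_i^2)$. Now apply Lemma 2.1. ∎

**Remark 3.3.** Consider logistic regression with a standard normal prior, used as the reference measure. If the design has bounded entries and boundedly many non-zero entries in each row and column, then both (A) and (B) hold with constants independent of $d$. For strongly log-concave targets, a near-linear number of updates is also known for the Gibbs sampler (Ascolani et al., 2024). That sampler draws from exact conditional distributions, whereas FBS can run on noisy partial derivatives.

## 4 Dependence upon the tuning parameters

### 4.1 Centring and refreshment

Neither term in Theorem 3.1 can be removed.

**Proposition 4.1.**

*(i) For every target satisfying (A) with $|m|_\infty\ge8$, the sampler started with $z=0$ has $\mathrm{TV}(\rho_t,\Pi)\ge\frac12$ for $t\le|m|_\infty^2/(16\lambda)$.*

*(ii) If $U=0$, $e_i=0$ and $z=(20,0,\dots,0)$, then $\mathrm{TV}(\nu_t,\mu)\ge\frac12$ for $t\le\frac1{10}\max(\lambda,\lambda^{-1})$.*

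Take $\lambda=1$, fixed $M$ and no subsampling. For *every* target in (i), the mixing time from the reference measure is then $|m|_\infty^2$ up to logarithmic factors. In the worst case, the best refreshment rate is of order $R$ and gives a mixing time of order $R$, again up to logarithms.

### 4.2 Reference covariance

It is natural to ask whether convexity of $U$ in (A) could be replaced by good conditioning of $\Pi$. It cannot. In the next theorem, ZZ has velocities in $\{-1,1\}^d$ and switching rates $(v_i\partial_iE)_++\lambda$.

**Theorem 4.2.** *For every $\delta\in(0,\frac12]$ there are $c>0$, $Q\in\mathbb N$ and potentials $U$ in a sequence of dimensions $d\to\infty$ with the following properties.*

*(i) We have $-\delta I\preceq\nabla^2U\preceq0$ and $|m|\to0$. Each $\partial_iU$ depends on at most $2Q+1$ coordinates.*

*(ii) Let $z_i=3\log^2d$ for all $i$. For every fixed $\lambda>0$, FBS without subsampling satisfies*
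$$\inf_{t\le d^c}\mathrm{TV}(\rho_t,\Pi)\to1 .$$

*(iii) The same holds for ZZ with any fixed $\lambda\ge0$, initial position $\mathcal N(z,I)$ and any initial velocity.*

Replacing the reference covariance $I$ by $(1-\delta)^{-1}I$ makes the relative potential convex. By Theorem 3.1, that FBS, started around the same point $z$, mixes in polylogarithmic time on these targets.

The slow mixing comes from a cascade on a tree. Many slightly displaced children push their parent outwards. When the reference is too narrow, reflections prevent the parent from falling back quickly, and meanwhile it pushes its own parent further out. Each level prolongs the transient by a constant factor. Both results of this section are proved in Appendix D.

## 5 Conclusion

Under (A) or (B), with polylogarithmic $R$ and fixed $\lambda$, a cold start costs FBS only polylogarithmic factors in the dimension. The results support three tuning rules: err towards a wide reference measure, judge the centring in the maximum norm, and refresh more often when the centring is poor.

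We do not expect the powers of $\ell$ to be optimal. Theorem 4.2 is a worst-case statement, and many non-convex potentials mix quickly, as (B) shows. For dense Hessians, near-linear simulation cost under (A) is proved only with the entrywise condition of Corollary 3.2. The non-factorised Boomerang Sampler is not covered, since it does not conserve the individual amplitudes.

## A Generator and entropy

Let $F_i$ flip $v_i$, and let $P_i$ be the kernel that redraws it. The generator is
$$\mathcal L\varphi=v\cdot\nabla_x\varphi-x\cdot\nabla_v\varphi+\sum_i\lambda_i(\varphi\circ F_i-\varphi)+\lambda\sum_i(P_i\varphi-\varphi).$$
Each $P_i$ preserves $\mu$. So does the semigroup $\mathcal Q_t$ of the process without refreshments, by the usual reversal argument. Indeed, the flow and the flips preserve the standard Gaussian measure. Reversing time and velocities leaves the rate of each flip on a path unchanged. Finally, $\sum_i[\lambda_i(x,v)-\lambda_i(x,-v)]=v\cdot\nabla U(x)$, so the survival probabilities of a path and its reversal have ratio $e^{U(x_0)-U(x_t)}$.

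Write $H(t)=\mathrm{KL}(\nu_t\|\mu)=H_x(t)+H_v(t)$, where $H_x(t)=\mathrm{KL}(\rho_t\|\Pi)$. Under (A) the log-Sobolev inequality holds with $\alpha=1$. In either setting, using (1) under (A),
$$H(0)\le\frac1{2\alpha}\mathbb E|\nabla U(x_0)+z|^2\le CdR^2.\tag{2}$$

**Lemma A.1 (Dissipation).** *For $s\le t$, $\ H(t)+\lambda\int_s^tH_v\le H(s)$.*

*Proof.* By data processing, $H$ is non-increasing. Conditioning on the last refreshment gives
$$\nu_t=e^{-\lambda d(t-s)}\nu_s\mathcal Q_{t-s}+\lambda\sum_i\int_s^te^{-\lambda d(t-r)}\nu_rP_i\mathcal Q_{t-r}\,\mathrm dr.$$
Han's inequality for relative entropy, applied conditionally on $x$, gives $\sum_i\mathrm{KL}(\nu_rP_i\|\mu)\le dH(r)-H_v(r)$. Convexity and data processing now yield
$$H(t)\le H(s)-\lambda e^{-\lambda d(t-s)}\int_s^tH_v.$$
Sum over a partition of $[s,t]$ and let the mesh tend to zero. ∎

**Lemma A.2 (Velocity moments).** *Let the law of $v\in\mathbb R^d$ have relative entropy $h<\infty$ with respect to $\mathcal N(0,I)$, and let $h_i$ be the relative entropy of its $i$-th marginal. Then $\sum_ih_i\le h$ and $|\mathbb Ev|^2\le2h$. Moreover:*

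*(i) If $|\psi(s)|\le2s^2$, then $\mathbb E\psi(v_i)$ differs from its standard Gaussian value by at most $C(\sqrt{h_i}+h_i)$, with $C$ absolute.*

*(ii) For every $d\times d$ matrix $J$, $\ \mathbb E\,v^\top Jv\le4\|J\|h+2\|J\|_*$.*

*(iii) Let $\bar v=(1,v)$. For every positive definite matrix $A$ of order $d+1$,*
$$\mathbb E\,\bar v^\top(I-A)\bar v\le2h-\log\det A.$$

*Proof.* The first claim is superadditivity of relative entropy for a product reference measure. The next three claims follow from $\mathbb E\varphi(v)\le h+\log\int e^\varphi\,\mathrm d\mathcal N(0,I)$.

For the mean, take $\varphi$ linear. For (i), apply the inequality to $v_i$, noting that the centred Gaussian log-Laplace transform of $\psi$ is at most $C\beta^2$ for $|\beta|\le\frac18$. For (ii), we may assume $J$ symmetric. Take $\varphi=v^\top Jv/(4\|J\|)$ and use $-\log(1-s)\le2|s|$ for $|s|\le\frac12$.

For (iii), let $\Theta=\mathbb E\bar v\bar v^\top$, so that $\det\Theta=\det\mathrm{Cov}(v)$. Gaussians maximise entropy for a given covariance, hence
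$$\operatorname{tr}\Theta-(d+1)-\log\det\Theta\le2h.$$
Combine this with $\operatorname{tr}(\Theta A)\ge d+1+\log\det(\Theta A)$. ∎

## B Transport in space and time

Fix an interval $\mathcal I=(t_0,t_0+T)$ with $T\ge1$. On $\mathcal I$ define the probability density
$$\chi(t)=e^{-w(t)}=\frac2T\sin^2\frac{\pi(t-t_0)}T.$$
The function $w$ is convex, $\chi\le2/T$, and $\chi\,(w')^2\le8\pi^2/T$. Put
$$\bar H=\int_{\mathcal I}\chi H_x,\qquad\mathcal D=\frac1T\int_{\mathcal I}H_v.$$

In this appendix and the next, $(t,x,v)$ is random with law $\chi(t)\,\mathrm dt\,\nu_t(\mathrm dx,\mathrm dv)$. Let $h$ and $h_i$ be the entropies of Lemma A.2 for the law of $v$ given $(t,x)$. Then
$$\mathbb Eh\le2\mathcal D,\qquad\mathbb E[(w')^2h]\le8\pi^2\mathcal D.\tag{3}$$
Write $u=\nabla U(x)$ and
$$j=\mathbb E[v\mid t,x],\qquad\tau_i=2\,\mathbb E[v_i^2\mathbf 1_{v_iu_i>0}\mid t,x],\qquad\sigma_i=2\,\mathbb E[v_i|v_i|\mid t,x],$$
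with the convention $\tau_i=1$ if $u_i=0$. The mean acceleration due to the flow and the flips is
$$f_i=-x_i-\tau_iu_i-e_i\sigma_i.$$
For Gaussian velocities, $f=-\nabla E$. In general, Lemma A.2(i) gives
$$|\tau_i-1|+|\sigma_i|\le C(\sqrt{h_i}+h_i).\tag{4}$$

Let $\bar b=(b_0,b)$ be a $C^1$ vector field in $(t,x)$ such that $\bar b$ and $\nabla\bar b$ have polynomial growth. Apply Dynkin's formula to $\chi(t)(b_0+v\cdot b)$, as Lemma 2.1 permits. Since $\chi$ vanishes at both ends of $\mathcal I$,
$$\mathbb E\big[\bar v^\top(\nabla\bar b)\,\bar v-w'b_0+b\cdot\big(f-(\lambda+w')j\big)\big]=0.\tag{5}$$

Now let $(\tilde\rho_t)_{t\in\mathcal I}$ be a measurable family of laws on $\mathbb R^d$. Assume that $\chi\tilde\rho$ has a finite second moment and that $\tilde H=\int\chi\,\mathrm{KL}(\tilde\rho_t\|\Pi)$ is finite.

We use the following theorem of Brenier (1991) and McCann (1997). Given probability densities $p_0,p_1$ with finite second moments, there is a convex function $\Psi$ whose gradient transports $p_0$ to $p_1$ and attains $W_2$. Its Alexandrov Hessian satisfies $p_0=p_1(\nabla\Psi)\det\nabla^2\Psi$ at $p_0$-almost every point.

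Apply this in $\mathbb R^{1+d}$ with $p_0=\chi\rho$ and $p_1=\chi\tilde\rho$. Write
$$\nabla\Psi(t,x)=(\tilde t,y),\qquad\xi_0=t-\tilde t,\qquad\xi=x-y.$$
Transporting separately at each time is one admissible coupling, so
$$\mathbb E|\xi|^2\le\int_{\mathcal I}\chi\,W_2^2(\rho_t,\tilde\rho_t).\tag{6}$$

**Proposition B.1.** *Suppose that $\nabla^2E\succeq kI$ for some $k\in\mathbb R$, and that $\nabla U$ has at most linear growth. Let $\omega(x)$ be a $C^1$ vector field such that $\omega$ and $\nabla\omega$ have polynomial growth. Then*
$$\bar H-\tilde H+\frac k2\,\mathbb E|\xi|^2\le\mathbb E[2h+\mathcal R],\tag{7}$$
*where*
$$\mathcal R=\xi\cdot(x+u)+(\xi+\omega)\cdot\big(f-(\lambda+w')j\big)+\mathbb E[v^\top(\nabla\omega)v\mid t,x].$$

*Proof.* We first show that (5) holds as an inequality for the field $(\xi_0,\xi)$:
$$0\le\mathbb E\big[\bar v^\top(I-\nabla^2\Psi)\bar v-w'\xi_0+\xi\cdot\big(f-(\lambda+w')j\big)\big].\tag{8}$$

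Paths without events show that $\rho_t$ has a positive density. Hence $\Psi$ is finite and locally Lipschitz on $\mathcal I\times\mathbb R^d$. Choose smooth, compactly supported cutoffs $c_n\to1$ with values in $[0,1]$ and $|\nabla_xc_n|\le C/n$. We also require $|\partial_tc_n|\le Cn$, and that $\partial_tc_n$ vanishes unless $t$ is within $2/n$ of an endpoint of $\mathcal I$.

Apply (5) to $c_n$ times the gradient of a mollification of $\Psi$. The mollified Hessians are positive semidefinite and converge almost everywhere to $\nabla^2\Psi$. We may therefore remove the mollification by Fatou's lemma in the Hessian term and by dominated convergence in the other terms.

Next let $n\to\infty$, in the same way. The term containing $\nabla c_n$ is bounded by
$$(\mathbb E|\nabla\Psi|^2)^{1/2}\,(\mathbb E|\bar v|^4|\nabla c_n|^2)^{1/2}.$$
This tends to zero because the two boundary layers have $\chi$-measure $O(n^{-3})$. The other lower-order terms are integrable, since $\nabla\Psi$, $f$ and $w'\bar v$ are square integrable. We conclude that the left side of (5), with $\bar b=\nabla\Psi$ and the Alexandrov Hessian, is at most zero. Subtracting it from (5) for $\bar b=(t,x)$ gives (8).

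The Jacobian equation and the convexity of $w(t)+E(x)-\frac k2|x|^2$ give
$$\begin{aligned}-\log\det\nabla^2\Psi&=\log\frac{\mathrm d\tilde\rho_{\tilde t}}{\mathrm d\Pi}(y)-\log\frac{\mathrm d\rho_t}{\mathrm d\Pi}(x)+w(t)-w(\tilde t)+E(x)-E(y)\\&\le\log\frac{\mathrm d\tilde\rho_{\tilde t}}{\mathrm d\Pi}(y)-\log\frac{\mathrm d\rho_t}{\mathrm d\Pi}(x)+w'\xi_0+\xi\cdot(x+u)-\frac k2|\xi|^2.\end{aligned}$$
The two logarithms on the right have means $\tilde H$ and $\bar H$. Apply Lemma A.2(iii) conditionally on $(t,x)$ in (8), and insert this bound. The terms $w'\xi_0$ cancel. Adding (5) for $\bar b=(0,\omega)$ gives (7). ∎

## C Proof of Theorem 3.1

### C.1 Parameters and the exceptional event

Replacing $\ell$ by $\max(\ell,\ell_0)$ changes only the constant in the theorem. We may thus assume that $\ell\ge\ell_0$ and that $d,R,\lambda,\lambda^{-1},\varepsilon^{-1}\le e^\ell$. Put
$$t_*=C_*\ell^p(\lambda+R^2/\lambda),\qquad\eta=c_*/\ell,$$
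$$D_0=R+M\sqrt{2N\ell},\qquad D_1=(2R^2+2\lambda t_*+4N\ell)^{1/2},\qquad D=D_0+D_1.$$
The constants are chosen in the order $N$, $c_*$, $C_*$, $\ell_0$, with $c_*$ small and the others large. A generic constant $C$ may depend on $M$, $\alpha$ and $N$, but not on $a$, $c_*$ or $C_*$.

Fix $\mathcal I\subset[0,t_*]$ of length $T\ge1$. We shall prove that
$$\bar H\le C(\eta\lambda t_*+\Xi)\,\mathcal D+\varepsilon/4,\tag{9}$$
where, with $\kappa=a+\eta$,
$$\Xi=\frac{\ell R^2}{\eta\kappa^4}+\frac{\lambda^2}{\kappa^2}\quad\text{under (A)},\qquad\Xi=\frac{R^2}\eta+\lambda^2\quad\text{under (B)}.$$

In both cases we estimate $\mathcal R$ outside an event $\mathcal B$ of probability at most $6de^{-N\ell}$. We dispose of that event first. Our fields will satisfy $|\omega|\le|u|+|x|$ and $\|\nabla\omega\|\le M(6+2|x|)$ everywhere. By (1), Lemma 2.1 and the Gaussian tail bounds on $y$ given below, we have $|\mathcal R|\le(1+|w'|)Y$. Here $(\mathbb EY^4)^{1/4}$ is bounded by a polynomial of fixed degree in $d,R,\lambda,t_*$.

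Since $\ell_0$ is chosen last, this polynomial is at most $e^{N_1\ell}$ with $N_1$ absolute. For a large enough absolute $N$, Hölder's inequality gives
$$\mathbb E[|\mathcal R|\mathbf 1_{\mathcal B}]\le Ce^{N_1\ell}\,\mathbb P(\mathcal B)^{1/4}\le e^{-3\ell}.\tag{10}$$
This remains below $\varepsilon/4$ after multiplication by $C/\eta$.

### C.2 Bounded partial derivatives

Assume (B). Take $\omega=0$ and $k=-M$. Let $\tilde\rho_t$ be the law at time $1/M$ of the Langevin diffusion $\mathrm dX=-\nabla E(X)\,\mathrm ds+\sqrt2\,\mathrm dW$ started from $\rho_t$.

Along this diffusion, relative entropy decreases at a rate equal to the relative Fisher information. The squared $W_2$-speed is at most that same information (Otto & Villani, 2000). Put $\Delta=\bar H-\tilde H$. The log-Sobolev inequality, Cauchy–Schwarz and (6) give
$$\Delta\ge(1-e^{-2\alpha/M})\bar H,\qquad\mathbb E|\xi|^2\le\Delta/M.\tag{11}$$

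By variation of constants, each coordinate of the diffusion satisfies $|X_i(1/M)|\le|X_i(0)|+R+|Z_i|$, where $Z_i$ is a centred Gaussian of variance at most one. Together with Lemma 2.1, this shows that
$$\mathcal B=\{|x|_\infty>D_1\}\cup\{|y|_\infty>D\}$$
has probability at most $6de^{-N\ell}$. Outside $\mathcal B$ we have $|\xi|_\infty\le2D$, and (4) gives
$$\begin{aligned}\mathcal R&=\sum_i\xi_i\big(u_i(1-\tau_i)-e_i\sigma_i\big)-(\lambda+w')\,\xi\cdot j\\&\le C(R+\lambda+|w'|)|\xi|\sqrt h+CRDh\\&\le\tfrac M4|\xi|^2+C\big(R^2+\lambda^2+(w')^2+RD\big)h.\end{aligned}$$
By (3), (7), (10) and (11),
$$\Delta/4\le C(R^2+\lambda^2+RD)\,\mathcal D+e^{-3\ell}.$$
Now (9) follows from (11), from $RD\le\eta D^2+R^2/\eta$ and from $D^2\le C(\lambda t_*+\ell R^2)$.

### C.3 Convex potentials

Assume (A). Take $\tilde\rho_t=\Pi$ and $k=1+a$, so that $\tilde H=0$. We use two standard properties of a $k$-strongly log-concave law (Bakry et al., 2014). It satisfies Talagrand's inequality $W_2^2\le\frac2k\mathrm{KL}$. Also, a 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-ks^2/2}$.

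The first property and (6) give
$$\mathbb E|\xi|^2\le\frac2{1+a}\bar H.\tag{12}$$
The variable $y$ has law $\Pi$, and $\mathbb E\nabla U(y)=-m$. By the second property and Lemma 2.1, the event
$$\mathcal B=\{|x|_\infty>D_1\}\cup\{|y|_\infty>D_0\}\cup\{|\nabla U(y)|_\infty>D_0\}$$
has probability at most $6de^{-N\ell}$.

Some $u_i$ can be very large even outside $\mathcal B$. We use $\omega$ to replace $\xi_i$ by approximately $u_i$ on those coordinates, so that their reflections contribute with a favourable sign. Put
$$L=100M^2/\kappa,\qquad B=LD_0,\qquad\Gamma=LD.$$
Choose two $C^1$ functions on $\mathbb R$:

- $\phi$ takes values in $[0,1]$, vanishes on $[-B,B]$, equals one outside $[-2B,2B]$, and has $|\phi'|\le2/B$;
- $q$ is odd, equals the identity on $[-\Gamma,\Gamma]$, and has $0\le q'\le1$ and $|q|\le2\Gamma$.

Write $\phi_i=\phi(u_i)$ and define
$$\omega_i=\phi_i\,\big(q(u_i)-(1-\eta)x_i\big).$$
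Then
$$\xi_i+\omega_i=(1-\phi_i)\xi_i+\phi_i\zeta_i,\qquad\zeta_i=q(u_i)+\eta x_i-y_i.$$

We now work outside $\mathcal B$, where $|x|_\infty,|\xi|_\infty\le D$. Let $S=\{i:|u_i|>B\}$. For $i\in S$ we have $|u_i|\le2|u_i-\partial_iU(y)|$. Hence
$$|u_S|\le2M|\xi|,\qquad|S|\le\frac{4M^2|\xi|^2}{B^2},\qquad|x_S|^2\le\Big(1+\frac\kappa{20}\Big)|\xi|^2.\tag{13}$$
The last bound uses $|y_S|\le D_0|S|^{1/2}\le\kappa|\xi|/50$. We split $\mathcal R$ into three parts.

**Flow and reflections.** Let $\mathcal R_1=\xi\cdot(x+u)-\sum_i(\xi_i+\omega_i)(x_i+\tau_iu_i)$. Expanding gives
$$\mathcal R_1=\sum_i(1-\phi_i)\xi_iu_i(1-\tau_i)+\sum_{i\in S}\phi_i\Big[(1-\eta)x_i^2+x_i\big(u_i-q(u_i)\big)-y_iu_i-\tau_iu_i\zeta_i\Big].$$
In the first sum only indices with $|u_i|\le2B$ contribute. By (4), that sum is at most $CB(|\xi|\sqrt h+Dh)$.

For $i\in S$, both $|x_i(u_i-q(u_i))|$ and $|y_iu_i|$ are at most $u_i^2/L$. By (13) these terms total at most $0.08\,\kappa|\xi|^2$.

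We also have $-u_i\zeta_i\le\eta^2x_i^2/2$ for $i\in S$. Indeed, if $|u_i|\le\Gamma$, then $u_i\zeta_i\ge u_i^2/2-\eta|u_ix_i|$. If $|u_i|>\Gamma$, then $|q(u_i)|\ge\Gamma\ge|\eta x_i-y_i|$, so $u_i\zeta_i\ge0$. Since $0\le\tau_i\le C(1+h_i)$, the terms $-\phi_i\tau_iu_i\zeta_i$ total at most $C\eta^2(|\xi|^2+D^2h)$.

For small $c_*$ we obtain
$$\mathcal R_1\le(1-\eta+0.15\,\kappa)|\xi|^2+CB|\xi|\sqrt h+C(BD+\eta^2D^2)h.$$

**Subsampling, refreshment and the time weight.** Let
$$\mathcal R_2=-\sum_i(\xi_i+\omega_i)\big(e_i\sigma_i+(\lambda+w')j_i\big).$$
We have $|\xi+\omega|\le5M|\xi|$ by (13). Also $|\xi+\omega|_\infty\le3\Gamma$ and $R\Gamma\le BD$. Therefore (4) and $|j|^2\le2h$ give
$$\mathcal R_2\le C(B+\lambda+|w'|)|\xi|\sqrt h+CBDh.$$

**The derivative of $\omega$.** We have $\nabla\omega=\operatorname{diag}(\gamma_i)\nabla^2U-(1-\eta)\operatorname{diag}(\phi_i)$, where
$$\gamma_i=\phi_i\,q'(u_i)+\phi'(u_i)\big(q(u_i)-(1-\eta)x_i\big),\qquad|\gamma_i|\le\Big(5+\frac{2|x_i|}B\Big)\mathbf 1_{i\in S}.$$
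Thus $\|\nabla\omega\|\le CBD$. By (13),
$$\|\nabla\omega\|_*\le6M|S|+\frac{2M}B|x_S||S|^{1/2}\le\frac{29M^3}{B^2}|\xi|^2\le0.01\,\kappa|\xi|^2.$$
Lemma A.2(ii) bounds the remaining part of $\mathcal R$ by $0.02\,\kappa|\xi|^2+CBDh$.

Adding the three parts and using Young's inequality, we find that outside $\mathcal B$
$$\mathcal R\le\Big(1-\eta+\frac\kappa4\Big)|\xi|^2+C\Big(\eta^2D^2+BD+\frac{B^2+\lambda^2+(w')^2}\kappa\Big)h.$$
Insert this in (7), and use (3) and (10):
$$\bar H\le\Big(\frac{1+a}2-\frac{3\kappa}4\Big)\mathbb E|\xi|^2+C\Big(\eta^2D^2+BD+\frac{B^2+\lambda^2}\kappa\Big)\mathcal D+e^{-3\ell}.$$
By (12), the first term on the right is at most $(1-\kappa/2)\bar H$. Move it to the left and multiply by $2/\kappa$. Then (9) follows from
$$\frac{\eta^2}\kappa\le\eta,\qquad\frac{BD}\kappa\le\eta D^2+\frac{B^2}{\eta\kappa^2},\qquad B^2\le\frac{C\ell R^2}{\kappa^2},\qquad D^2\le C(\lambda t_*+\ell R^2).$$

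### C.4 Iteration

Divide $[0,t_*]$ into $n=\lceil9\ell\rceil$ intervals of length $T=t_*/n$. Since $H$ is non-increasing, (3), (9) and Lemma A.1 give on each interval
$$H(t_0+T)\le\bar H+\mathbb Eh\le\Big(C\eta n+\frac{C\Xi+2}{\lambda T}\Big)H(t_0)+\frac\varepsilon4.$$

Choose $c_*$ so that $C\eta n\le\frac14$. In each case of the theorem,
$$\Xi\le C'\ell^{p-1}(\lambda^2+R^2),$$
where $C'$ depends on $c_*$, and also on $a$ when $p=3$. Here we use $\kappa\ge\eta$ for $p=7$ and $\kappa\ge a$ for $p=3$. On the other hand, $\lambda T\ge C_*\ell^{p-1}(\lambda^2+R^2)/10$. We can therefore choose $C_*$ so that $T\ge1$ and $(C\Xi+2)/(\lambda T)\le\frac14$.

It follows that $H(t_0+T)\le H(t_0)/2+\varepsilon/4$ on every interval. By (2), $H(0)\le e^{4\ell}$. Hence
$$H(t_*)\le2^{-n}e^{4\ell}+\varepsilon/2\le\varepsilon,$$
and the same bound holds at all later times. ∎

## D Lower bounds

### D.1 Proof of Proposition 4.1

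(i) Choose $i$ with $|m_i|=|m|_\infty$. By Lemma 2.1,
$$\rho_t\big(|x_i|\ge|m_i|/2\big)\le4(2+\lambda t)/m_i^2\le\tfrac38.$$
Under $\Pi$ the variance of $x_i$ is at most one, so the same event has probability at least $\frac{15}{16}$.

(ii) By linearity, $(x_1,v_1)$ is the sum of a stationary copy and a process $(\hat x,\hat v)$. The latter starts at $(20,0)$, rotates, and has $\hat v$ reset to zero at each refreshment. Its norm never exceeds 20.

If $t\le1/(10\lambda)$, the norm is still 20 with probability at least $0.9$. Suppose instead that $t\le\lambda/10$. The equation $\frac{\mathrm d}{\mathrm dt}\mathbb E\hat v=-\mathbb E\hat x-\lambda\mathbb E\hat v$ gives $|\mathbb E\hat v|\le20/\lambda$. Hence $\mathbb E(20-\hat x_t)\le2$, and $\hat x_t\ge10$ with probability at least $0.8$.

In both cases $\nu_t(r_1\ge5)\ge0.8-e^{-25/2}$, whereas $\mu(r_1\ge5)=e^{-25/2}$. ∎

### D.2 The target in Theorem 4.2

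Put $\delta_0=\delta/5$ and fix an integer $Q$ with $\delta_0(\sqrt Q-2)\ge6000$. Index the coordinates by the complete $Q$-ary tree of height $K$, with the leaves at level 0 and the root at level $K$. Thus $Q^K\le d\le2Q^K$.

Let $\Lambda=\log^2d$. Take a $C^2$ function $\psi$ that vanishes on $(-\infty,\Lambda]$ and satisfies $0\le\psi''\le1$ and $\psi'(s)\ge s-2\Lambda$. Define
$$U(x)=-\frac{\delta_0}2|x|^2-\delta_0\sum_{i\text{ not a leaf}}\psi(s_i),\qquad s_i=x_i+\frac1{\sqrt Q}\sum_{j\text{ child of }i}x_j.$$
The linear map $x\mapsto(s_i)$ has norm at most 2, so $-\delta I\preceq\nabla^2U\preceq0$. Each $\partial_iU$ involves only $i$, its children, its parent and its siblings.

The target is $\frac12$-strongly log-concave. Let $\Pi_0=\mathcal N(0,(1-\delta_0)^{-1}I)$. Talagrand's inequality and the log-Sobolev inequality for $\Pi$ give
$$|m|^2\le W_2^2(\Pi_0,\Pi)\le C\sum_i\int\psi'(s_i)^2\,\mathrm d\Pi_0\le Cde^{-\Lambda^2/C}\to0.$$
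This proves (i). It also shows that $\Pi(x_{\rm root}\ge\Lambda)\to0$. For (ii) and (iii) it therefore suffices to show that, with probability tending to one, the root stays at or above $\Lambda$ until time $d^c$.

We need two bounds on the gradient. Since $\psi'\ge0$,
$$\partial_iU\le-\delta_0x_i\quad\text{everywhere}.\tag{14}$$
If $\varrho\ge\Lambda$, and a non-leaf $i$ and all its children have positions at least $\varrho$, then
$$\partial_iU\le-\delta_0(\sqrt Q-2)\varrho\le-6000\varrho.\tag{15}$$

### D.3 Proof of Theorem 4.2(ii)

**Lemma D.1 (One coordinate).** *Fix $\lambda>0$, $\beta\ge3\theta>0$ and $b\in((1+\theta)^{-1/2},1]$. For all large $\varrho$ there is a positive, locally Lipschitz function $W(x_i,v_i)$ with the following properties.*

*(i) Where $r_i\le11\varrho$, we have $(C\varrho)^{-1}\le We^{\theta x_i^2/2}\le C\varrho$, with $C$ independent of $\varrho$.*

*(ii) Where in addition $x_i\ge\varrho$, $v_i\neq0$ and $\partial_iU\le-\beta x_i$, we have*
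$$\mathcal LW\le\lambda(22\theta/\beta+b-1)W.$$

*Proof.* We drop the index $i$. Put $A=2\theta/\beta\le\frac23$ and
$$g(s)=e^{\theta s^2/2}-1,\qquad J(s)=Ase^{\theta s^2/2},\qquad G(v)=\int_0^{|v|}g(s)\,\mathrm ds+J(|v|)\mathbf 1_{v<0}.$$
Set $W=e^{-\theta r^2/2}(\varrho+\lambda G(v))$. Property (i) holds because $(1+G(v))e^{-\theta v^2/2}$ lies between constant multiples of $(1+|v|)^{-1}$ and $1+|v|$.

Let $\mathcal L_0$ be the generator without refreshments, whose dynamics leave $r$ unchanged. If $v>0$ there are no flips of this coordinate, and $\mathcal L_0G=-xg$. If $v=-s<0$, then $\mathcal L_0G\le x(g+J'-\beta sJ)$. Using $g(s)\le\frac12\theta s^2e^{\theta s^2/2}$, we get
$$2g+J'-\beta sJ-A\le s^2e^{\theta s^2/2}\Big[\big(1+\tfrac32A\big)\theta-A\beta\Big]\le0.$$
In both cases $\mathcal L_0G\le x(A-g)\le\varrho(11A-g)$.

The mean of $W$ after a refreshment is
$$e^{-\theta x^2/2}\big(\varrho(1+\theta)^{-1/2}+O(1)\big)\le b\varrho(1+g)e^{-\theta r^2/2}.$$
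Since $b\le1$, it follows that $\mathcal LW\le\lambda\varrho(11A+b)e^{-\theta r^2/2}-\lambda W$. Finally, $\varrho e^{-\theta r^2/2}\le W$. ∎

Let $c_1=\delta_0/32$. For $k=0,\dots,K-1$ define
$$\varrho_0=\Lambda,\qquad\varrho_{k+1}^2=(1+c_1/48)\varrho_k^2,\qquad t_0=0,\qquad t_{k+1}=t_k+c_1\varrho_k^2/\lambda.$$
Then $\lambda t_{k+1}\le49\varrho_k^2$. By Lemma 2.1, all amplitudes are at most $11\varrho_k$ up to time $t_{k+1}$, except with probability $2de^{-\Lambda^2}$.

We show inductively that, with high probability, every coordinate at level $k$ or above has position at least $2\varrho_k$ at time $t_k$. For $k=0$ this fails with probability at most $de^{-\Lambda^2/2}$.

Suppose that it holds for $k$, and write $\varrho=\varrho_k$. Run the process from $t_k$ to $t_{k+1}$. Stop early if an amplitude exceeds $11\varrho$, or if a position at level $k$ or above falls to $\varrho$.

*Levels $k$ and above do not fall.* By (14), Lemma D.1 applies before stopping with $\beta=\delta_0$, $\theta=\delta_0/3$ and $b=1$. It gives $\mathcal LW\le8\lambda W$. By optional stopping, a given coordinate causes the stop by falling to $\varrho$ with probability at most
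$$C\varrho^2\exp\big(8c_1\varrho^2-\tfrac32\theta\varrho^2\big)=C\varrho^2e^{-\delta_0\varrho^2/4}.$$

*Levels above $k$ rise.* By (15), Lemma D.1 applies to these coordinates with $\beta=528$, $\theta=3$ and $b=\frac58$. It gives $\mathcal LW\le-\lambda W/4$. Note that $4\varrho_{k+1}^2=4\varrho^2+c_1\varrho^2/12$. The probability that there is no early stop and that a given such coordinate ends below $2\varrho_{k+1}$ is therefore at most
$$C\varrho^2\exp\big(\tfrac18c_1\varrho^2-\tfrac14c_1\varrho^2\big)=C\varrho^2e^{-c_1\varrho^2/8}.$$

Since $\varrho_k\ge\log^2d$, the sum of all failure probabilities over coordinates and stages tends to zero. On the complementary event the root stays at or above $\Lambda$ until time
$$t_K\ge\frac{c_1\Lambda^2}{\lambda}(1+c_1/48)^{K-1}.$$
For large $d$ this exceeds $d^c$, with $c=c(\delta)>0$. ∎

### D.4 Proof of Theorem 4.2(iii)

We use the same induction, now with $\varrho_{k+1}=\frac98\varrho_k$ and $t_{k+1}=t_k+\varrho_k$. With probability tending to one, all initial positions lie in $[2\Lambda,4\Lambda]$.

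The speed is one and $t_{k+1}\le9\varrho_k$. Hence, during stage $k$, the positions at level $k$ or above remain in $[\varrho_k,13\varrho_k]$. By (15), $\partial_iE\le-\varrho_k$ at all levels above $k$.

For such a coordinate let $\theta=2\lambda+1$ and $W=e^{-\theta x_i}(3-v_i)/2$. The Zig-Zag generator maps $W$ to $(\lambda-\theta)W$ when $v_i=1$, and to at most $(\theta-\varrho_k/2)W$ when $v_i=-1$. For large $d$, both are at most $-\theta W/2$. By Markov's inequality, the coordinate ends the stage below $2\varrho_{k+1}=2\varrho_k+\varrho_k/4$ with probability at most
$$2e^{-\theta\varrho_k/4}\le2e^{-\Lambda/4}.$$

A union bound over coordinates and stages completes the induction. With probability tending to one, the root stays at or above $\Lambda$ until time $t_K\ge\Lambda(9/8)^{K-1}$. This exceeds $d^c$ for large $d$, after decreasing $c$ if necessary. ∎
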